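\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\MT}{\mathrm{MT}}
\newcommand{\TA}{\mathrm{TA}}
\newcommand{\base}{\theta_{\mathrm{base}}}
\newcommand{\avg}{\operatorname{avg}_t}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}

\title{On Task Vectors and the Number of Merges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Task arithmetic builds a multitask model from separately finetuned ones. It is known to agree with $k$ steps of joint gradient descent up to $O(\eta^2)$, for full batches, fixed $k$ and step size $\eta\to0$. This paper determines how closely merging can reproduce joint training. We give a corrected form of task arithmetic whose error after $R$ merges is $O(\eta^{R+1})$, where $R=1$ is the ordinary method. The bound is explicit, needs only Lipschitz gradients, and holds for every realization of SGD. We show that no $R$-merge protocol has a better worst-case order. We then add momentum across merges to handle long finetuning, and prove a matching lower bound. Together these give the number of merges needed for relative accuracy $\varepsilon$ up to an absolute constant, for convex and nonconvex losses. For smooth convex losses and step sizes near the stability limit, this number is $\Theta(\min\{k,\sqrt{k\log(1/\varepsilon)}\})$.
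\end{abstract}

\section{Introduction}
A pretrained model is often finetuned on several tasks by parties who do not pool their data. Model merging tries to recover from these separate runs the model that joint training would have produced. The simplest method is task arithmetic (TA) \cite{ilharco}, which adds a multiple of the summed finetuning displacements to the pretrained weights.

Zhou et al.\ \cite{zhou} explained why this can work. Under full-batch gradient descent (GD), TA equals joint training after one step, and after $k$ steps the two differ by a curvature term of order $\eta^2$ plus an unspecified $O(\eta^3)$ remainder; see also \cite{thesis}. This leaves open whether another rule can improve the order $\eta^2$, and what can be achieved when $\eta k$ is large. They also ask about SGD, and whether the curvature term can be approximated. Merging several times helps in experiments \cite{atm,manyshot}, and federated learning has sharp rates for the loss reached after several rounds \cite{arjevani,sdane,tovmasyan}. Those rates concern minimization, and do not say how many rounds it takes to recover the jointly trained model itself.

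In this paper we find that number. The main idea is to treat the whole multitask trajectory as the unknown. Each task finetunes again from the pretrained weights, with a correction computed along the current estimate of that trajectory, and momentum is applied between successive estimates.

We contribute the following.
\begin{itemize}
\item \textbf{Arbitrary Order:} With $R$ merges the error is at most an explicit multiple of $\binom{k}{R+1}\eta^{R+1}$, for GD and SGD alike. The case $R=1$ is a remainder-free bound for the gap studied in \cite{zhou}.
\item \textbf{Long Horizons:} With momentum, the number of merges needed on convex losses grows like the square root of the training time. The losses need not be quadratic.
\item \textbf{Lower Bounds:} No protocol with $R$ merges beats order $\eta^{R+1}$ in the worst case, even with randomization and access to higher derivatives.
\item \textbf{Optimal Number of Merges:} The upper and lower bounds match up to an absolute constant in the horizon, the accuracy, the task dissimilarity and the degree of nonconvexity.
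\end{itemize}

\section{Task Vectors as Multitask Trajectories}
This section sets up the problem, defines the corrected scheme and states the results.

\paragraph{Notations.}
Let $T$ be the set of tasks, $|T|\ge2$, and write $\avg$ for the average over $t\in T$. Norms are Euclidean. At step $j$, task $t$ uses a loss $L_{t,j}:\mathbb R^d\to\mathbb R$. For full-batch GD, $L_{t,j}=\overline L_t$ does not depend on $j$. For SGD it is the loss on the $j$-th minibatch, and we fix an arbitrary sequence of minibatches. Learning-rate schedules and weight decay can be absorbed into $L_{t,j}$.

Let $F_j=\avg L_{t,j}$, fix $\alpha>0$, and put $h=\alpha|T|\eta$. Finetuning and joint training both start at $\base$ and follow
\[
\theta_t^{(j+1)}=\theta_t^{(j)}-\eta\nabla L_{t,j}(\theta_t^{(j)}),\qquad
\theta_\MT^{(j+1)}=\theta_\MT^{(j)}-h\nabla F_j(\theta_\MT^{(j)}).
\]
As in \cite{zhou}, joint training is descent with step $\alpha\eta$ on the summed loss. The task vectors are $\tau_t^{(k)}=\theta_t^{(k)}-\base$, and vanilla TA returns $\theta_\TA^{(k)}=\base+\alpha\sum_t\tau_t^{(k)}$. The gradient mismatch of \cite{zhou} and its size along the joint trajectory are
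\[
r^\alpha_{t,j}=\alpha\sum_{t'\in T}\nabla L_{t',j}-\nabla L_{t,j},\qquad
\zeta_\alpha=\max_{j<k}\ \avg\|r^\alpha_{t,j}(\theta_\MT^{(j)})\|.
\]
We also write $r_{t,j}=\nabla F_j-\nabla L_{t,j}$, and define $\zeta$ from $r_{t,j}$ in the same way.

\begin{assumption}\label{ass}
There are $H,\delta>0$ and $\rho\in[0,H]$ such that, for all $t$ and $j$, the gradient $\nabla L_{t,j}$ is $H$-Lipschitz, the function $L_{t,j}+\frac\rho2\|\cdot\|^2$ is convex, and $r_{t,j}$ is $\delta$-Lipschitz.
\end{assumption}

The first condition implies the other two with $\rho=H$ and $\delta=2H$. Convex losses have $\rho=0$, and tasks with similar curvature have small $\delta$. Throughout we set
\[
\sigma=1+h\rho,\qquad s=\delta hk .
\]

\paragraph{Path-corrected task arithmetic.}
A \emph{merge} is one exchange of information among the tasks. The scheme keeps a merged path $(m_i^j)_{j\le k}$ and an auxiliary path $(z_i^j)_{j\le k}$. Pass $0$ is vanilla TA with step $h$ and coefficient $1/|T|$, applied at every $j$. It uses one merge and gives $m_0^j=z_0^j$. Pass $i\ge1$ has parameters $a_i\in(0,1]$ and $\beta\ge0$, and uses two merges:
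\begin{enumerate}[label=(\roman*)]
\item Each task evaluates $\nabla L_{t,j}$ at $w^j=(1-a_i)z_{i-1}^j+a_im_{i-1}^j$ for all $j<k$. One merge makes every $r_{t,j}(w^j)$ available.
\item Each task finetunes independently from $x_t^0=\base$. With $v_t^j=(1-a_i)z_{i-1}^j+a_ix_t^j$, its update is
\begin{equation}\label{eq:update}
x_t^{j+1}=x_t^j-h\Big[\nabla L_{t,j}(v_t^j)+r_{t,j}(w^j)+\beta(v_t^j-w^j)+\rho(v_t^j-x_t^j)\Big].
\end{equation}
A second merge averages the new task vectors: $m_i^j=\base+\avg(x_t^j-\base)$. Finally, $z_i^j=(1-a_i)z_{i-1}^j+a_im_i^j$.
\end{enumerate}

The \emph{plain schedule} takes $a_i=1$ and $\beta=0$, so the bracket in \eqref{eq:update} is $\nabla L_{t,j}(x_t^j)+r_{t,j}(m_{i-1}^j)$. Its output after $R=2n+1$ merges is $\widehat\theta_R=m_n^k$. After $R=2n+2$ merges it is $\widehat\theta_R=\base-h\sum_{j<k}\nabla F_j(m_n^j)$.

The \emph{momentum schedule} runs passes $0,\dots,n$, hence $2n+1$ merges, with
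\[
\beta=\delta,\qquad a_i=1/b_i,\qquad b_i=\min\Big\{\frac{i+3}{4},\ 1+\frac{2s}{n}\Big\}.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following hold for every $k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{One merge.} If $\eta H\le2$, then
\[
\|\theta_\TA^{(k)}-\theta_\MT^{(k)}\|\le \alpha|T|\binom k2\eta^2H\zeta_\alpha\,(1+\eta\rho)^k .
\]
\item \textbf{$R$ merges.} If $hH\le2$, $R\ge1$ and $n=\lfloor(R-1)/2\rfloor$, the plain schedule satisfies
\[
\|\widehat\theta_R-\theta_\MT^{(k)}\|\le\binom{k}{R+1}h^{R+1}H^{R-n}\delta^n\zeta\,\sigma^k .
\]
\item \textbf{Momentum.} Let $D_0=\max_{j\le k}\sigma^{-j}\|m_0^j-\theta_\MT^{(j)}\|$. If $h(H+\rho+\delta)\le\frac12$ and $n\ge8$, then $D_0\le\zeta hk$ and the momentum schedule satisfies
\[
\|m_n^k-\theta_\MT^{(k)}\|\le e\,\sigma^kD_0\Big(1+\frac{4s}{n}\Big)\Big(1+\frac{n}{4s}\Big)^{-n/8}.
\]
The root mean square of $\|m_n^j-\theta_\MT^{(j)}\|$ over $0\le j<k$ obeys the same bound without the factor $1+4s/n$.
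\end{enumerate}
\end{theorem}

Part (ii) extends both conclusions of \cite[Theorem~1]{zhou}. Exactness for $k=1$ becomes exactness for $k\le R$, and order $\eta^2$ becomes order $\eta^{R+1}$. Part (iii) covers long training, where an expansion in $\eta$ is uninformative. For $n\le4s$, its last factor is at most $\exp(-n^2/(64s))$.

\subsection{Sharpness of the First Merge}\label{sec:sharp}
Part (i) is an elementary drift estimate, but its leading constant cannot be lowered. Take two scalar tasks $\overline L_\pm(\theta)=\pm(\theta+\theta^2/2)$ with $\base=0$ and $\alpha=\frac12$. Then $\theta_\MT^{(k)}=0$ and $H=\rho=\delta=\zeta=1$, while
\begin{equation}\label{eq:example}
\theta_\TA^{(k)}=\tfrac12\big[(1+\eta)^k+(1-\eta)^k\big]-1\ \ge\ \binom k2\eta^2 .
\end{equation}

\begin{remark}\label{rem}
For $C^2$ full-batch losses and fixed $k$, the proof of part (i) gives
\[
\theta_\TA^{(k)}-\theta_\MT^{(k)}=-\alpha\eta^2\binom k2\sum_{t\in T}\nabla^2\overline L_t(\base)\,r^\alpha_{t,0}(\base)+o(\eta^2).
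\]
The coefficient $C$ in the statement of \cite[Theorem~1]{zhou} should therefore be multiplied by $-\alpha$. That factor does appear in the last display of their proof.
\end{remark}

\subsection{Proof Sketch}
We outline the proof of Theorem~\ref{thm:main}; the details are in Appendices~\ref{app:plain} and~\ref{app:momentum}. Parts (i) and (ii) are Picard-type estimates: each merge sums the previous error over time, which gains one power of $h$. Such estimates only begin to decay when the number of merges is proportional to the horizon. Part (iii) needs the following energy inequality instead.

Write $y^j=\theta_\MT^{(j)}$, and define the nonnegative convex function
\[
B_j(\theta)=F_j(\theta)-F_j(y^j)-\langle\nabla F_j(y^j),\theta-y^j\rangle+\tfrac\rho2\|\theta-y^j\|^2 .
\]
Let $X_0^j=\sigma^{-2j}\|m_0^j-y^j\|^2$. For $i\ge1$, let $X_i^j=\sigma^{-2j}\avg\|x_t^j-y^j\|^2$, using the iterates of pass $i$. For $i\ge0$, let $Z_i^j=\sigma^{-2j}B_j(z_i^j)$.

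\begin{proposition}\label{prop}
Let $\beta=\delta$, $b_i=1/a_i\ge1$, $h(H+\rho+\delta)\le\frac12$ and $\tilde h=h/\sigma$. For $i\ge1$ and $j<k$,
\[
\frac{X_i^{j+1}-X_i^j}{\tilde h}+\frac{\delta}{b_i}X_i^j+(2b_i-1)Z_i^j\ \le\ \frac{\delta}{b_i}X_{i-1}^j+(2b_i-2)Z_{i-1}^j .
\]
\end{proposition}

\paragraph{Stage 1: Controlling a Single Step.}
The error of task $t$ moves along the gradient of a convex function $q_t\ge B_j$. The corrections $r_{t,j}$ sum to zero over tasks, so the average of the $q_t$ is exactly $B_j$ plus a quadratic. A convexity inequality for each $q_t$, averaged over tasks, gives Proposition~\ref{prop}.

\paragraph{Stage 2: Aggregation across Steps and Passes.}
We sum the proposition over $j$ with geometrically decreasing weights. The time difference $X_i^{j+1}-X_i^j$ then contributes a positive multiple of $X_i^j$. This term plays the role of strong convexity in an accelerated method, although no loss is assumed strongly convex. Balancing the discount against the resulting contraction per pass gives part (iii).

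\subsection{Bounding the Number of Merges}
We now compare these guarantees with what any method can achieve. An \emph{$R$-merge protocol} has $R\ge1$ rounds. Within a round, each task adaptively queries its own loss and receives its value and all derivatives that exist at the query point. The round ends with a merge, where all information is pooled. The output is any function of the information pooled at the last merge. Shared randomness is allowed. We require only that the number of queries and their distance from $\base$ are bounded by some $N$ that does not depend on the dimension.

This model contains vanilla TA and the schemes above. With hyperparameters fixed in advance, it also contains one-shot rules such as TIES \cite{ties} and DARE \cite{dare}.

Fix $T$, $k$, $h$, $G>0$, $0<\delta\le H$ and $0\le\rho\le H$, with $h(H+\rho+\delta)\le\frac12$. The protocol and $N$ may depend on these. Let $\mathcal C$ be the class of full-batch instances, in any dimension, that satisfy Assumption~\ref{ass} and $\|\nabla\overline L_t(\base)\|\le G$ for all $t$.

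\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c\in(0,1)$ and $C\ge1$ with the following property. For every $R$-merge protocol with $R<k$, there is an instance in $\mathcal C$ with $C^\infty$ losses on which, with probability at least $\frac34$, the output $\widehat\theta$ satisfies
\begin{align}
\|\widehat\theta-\theta_\MT^{(k)}\|&\ge\frac G3\,e^{-s}\binom{k}{R+1}h^{R+1}\Big(\frac{\delta}{12}\Big)^R,\label{eq:low1}\\
\|\widehat\theta-\theta_\MT^{(k)}\|&\ge c\,Ghk\,\sigma^{k/3}\Big(1+\frac Rs\Big)^{-CR}\qquad\text{if }R\le k/3 .\label{eq:low2}
\end{align}
\end{theorem}

By \eqref{eq:low1}, the order in Theorem~\ref{thm:main}(ii) is optimal for every $R$.

We measure accuracy relative to $Ghk$, the length of $k$ steps at gradient norm $G$. Let $R^\star(\varepsilon)$ be the least $R$ for which some $R$-merge protocol has error at most $\varepsilon Ghk$, with probability at least $\frac12$, on every instance in $\mathcal C$.

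\begin{theorem}[Optimal number of merges]\label{thm:optimal}
There is an absolute $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,
\[
R^\star(\varepsilon)=\Theta\left(\min\left\{k,\ 1+\frac{\Lambda}{\log\big(1+\sqrt{\Lambda/s}\big)}\right\}\right),\qquad
\Lambda=\rho hk+\log\frac1\varepsilon .
\]
The implied constants are absolute, and the upper bound is attained by a deterministic protocol.
\end{theorem}

The proofs, in Appendices~\ref{app:lower} and~\ref{app:optimal}, have three steps.
\begin{enumerate}[label=(\roman*)]
\item We split a chain of hidden directions between two groups of tasks, so that each merge reveals only one new direction.
\item We choose the chain so that the hidden part of $\theta_\MT^{(k)}$ is the best approximation error of an explicit polynomial, and estimate this error with a random walk.
\item We solve \eqref{eq:low2} and Theorem~\ref{thm:main}(iii) for the number of merges.
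\end{enumerate}

\section{Analysis and Discussion}
We draw three consequences, for one merge, for repeated merges and for long training.

\subsection{One-Shot Optimality of Task Arithmetic}
Let $\delta=H$, $\rho hk\le1$, $k\ge2$ and $\alpha=1/|T|$. Then the smallest worst-case error of a one-merge protocol on $\mathcal C$ is $\Theta(Ghk\min\{1,s\})$, and vanilla TA attains it. Indeed, \eqref{eq:speed} below gives $\zeta\le G(2+es)$ and bounds the error of TA by $2eGhk$. For $s\le1$, compare Theorem~\ref{thm:main}(i) with \eqref{eq:low1}. For $s\ge1$ we have $k\ge4$, and \eqref{eq:low2} applies with $R=1$.

This answers the question of \cite{zhou} about approximating the curvature term. In the worst case, one merge cannot reduce it by more than a constant factor, while two merges remove it.

\subsection{Frequent Merging is not Enough}
Iterative TA \cite{atm} divides the $k$ steps into $R$ blocks and merges after each. Take equal blocks and $\alpha=\frac12$ in the example of Section~\ref{sec:sharp}. As in \eqref{eq:example}, each block multiplies $1+\theta$ by at least $1+\binom{k/R}{2}\eta^2$. The final error is therefore at least $\eta^2k(k-R)/(2R)$, which is still of second order whenever $R<k$.

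With $\eta k=1$ and $k\ge6$, this method needs $R\ge1/(2\varepsilon+1/k)$ merges to reach error $\varepsilon$. Theorem~\ref{thm:optimal} shows that $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ merges suffice, however large $k$ is.

\subsection{The Cost of Long Finetuning}
When $\Lambda\le s$, Theorem~\ref{thm:optimal} reads $R^\star=\Theta(\sqrt{s\Lambda})$. For convex losses this is
\[
R^\star(\varepsilon)=\Theta\Big(\sqrt{\delta hk\log(1/\varepsilon)}\Big).
\]
The upper bound applies to tangent-space finetuning \cite{tangent} with cross-entropy or squared loss, since the linearized model makes these losses smooth and convex. Negative curvature adds a term of order $hk\sqrt{\delta\rho}$, which is linear in the horizon, and the lower bound shows that this term is unavoidable.

\section{Related work}
\textbf{Task Vectors:} Task arithmetic is due to Ilharco et al.\ \cite{ilharco}. The comparison with joint GD and the mismatch $r^\alpha_{t,j}$ come from Zhou et al.\ \cite{zhou}, the closest earlier work. Tao et al.\ \cite{tao} identify TA with one-shot federated averaging and obtain bounds on the loss and the gradient norm. Repeated merging is studied in \cite{atm,manyshot}. To our knowledge, no earlier work gives matching bounds on the number of merges needed to recover the jointly trained weights.

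\medskip\noindent
\textbf{Federated Optimization:} Correcting local steps by a gradient mismatch is the idea of DANE \cite{dane} and SCAFFOLD \cite{scaffold}. Recent rates under Hessian similarity appear in \cite{tovmasyan,patel}, and accelerated ones in \cite{kovalev,sdane}. Among these, Acc-S-DANE \cite{sdane} is nearest to our momentum schedule. These methods evaluate the correction at one point per round and aim at a minimizer or stationary point. We evaluate it along a path and aim at a prescribed iterate. Our averaging pattern is that of Auslender and Teboulle \cite{auslender}. Accelerating the gradient part of a monotone equation is an idea found in \cite{clo}.

\medskip\noindent
\textbf{Parallel-in-Time Methods:} The plain schedule is a form of waveform relaxation \cite{waveform}. Factorial bounds like part (ii) are familiar for the Picard and parareal iterations \cite{gander}. Chebyshev acceleration of Picard iteration was studied for linear equations by Lubich \cite{lubich}, and multigrid in time has been applied to optimization iterations in \cite{mgrit}. We know of no earlier square-root guarantee for the trajectories of general smooth convex losses, and we regard this as the main new ingredient.

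\medskip\noindent
\textbf{Lower Bounds:} Our construction combines the split chain of Arjevani and Shamir \cite{arjevani}, the random directions and flat regions of Woodworth and Srebro \cite{woodworth}, and Nemirovsky's reduction to polynomial approximation \cite{nemirovsky}. The square-root degree of approximations to $x^k$ and its random-walk explanation are known \cite{newman,sachdeva}. Aggarwal and Alman \cite{aggarwal} found the optimal degree for the exponential. Lemma~\ref{lem:approx} is a variant of these estimates.

\section{Limitations and Future Work}
\paragraph{Limitations:}
We optimize the number of merges only. Each of our merges transmits $k$ vectors per task, and each pass revisits the same minibatches, so total communication and computation exceed those of joint training. Assumption~\ref{ass} is global. For parts (i) and (ii) of Theorem~\ref{thm:main} it is needed only on an open convex set containing the iterates, so they apply locally to any architecture with a $C^2$ loss. ReLU kinks and Adam are not covered. The lower bounds use high-dimensional instances that depend on $h$ and $k$ and have no uniform bound on third derivatives. Our results concern distance between weights, the absolute constants are not optimized, and we report no experiments.

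\paragraph{Future Work:}
It would be useful to know how many checkpoints per merge the optimal rate requires, and whether a similar rate holds for adaptive optimizers. Another question is whether the structure of pretrained networks lets one-shot rules avoid the worst case.

\section{Conclusion}
The second-order agreement between task arithmetic and joint training is the first case of a general rule: $R$ merges give order $R+1$, and in the worst case no more. Over long horizons, momentum across merges reproduces joint training with the fewest merges possible, up to an absolute constant.

\appendix
\section{Proofs}
Throughout, $y^j=\theta_\MT^{(j)}$ and $\psi(x)=x\log(1+x/s)$. The function $\psi$ is increasing on $[0,\infty)$, and $\psi(Ax)\ge A\psi(x)$ for $A\ge1$.

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}\label{app:plain}
We use two elementary facts. First, if $\eta H\le2$, the map $\theta\mapsto\theta-\eta\nabla L_{t,j}(\theta)$ is $(1+\eta\rho)$-Lipschitz. For a $C^2$ loss its Jacobian is symmetric with spectrum in $[1-\eta H,1+\eta\rho]$, and the general case follows by mollification. The same holds for $F_j$.

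Second, let $\bar\sigma\ge1$, $K\ge0$ and $A^0=0$. Induction and Pascal's rule give, for each integer $p\ge0$,
\begin{equation}\label{eq:pascal}
A^{j+1}\le\bar\sigma A^j+K\bar\sigma^j\binom jp\ \ (j<k)
\quad\Longrightarrow\quad
A^j\le K\bar\sigma^j\binom j{p+1}\ \ (j\le k).
\end{equation}

\paragraph{One merge.}
Let $\Delta_t^j=\theta_t^{(j)}-y^j$. The updates give the exact identities
\begin{align*}
\Delta_t^{j+1}&=\Delta_t^j-\eta\big[\nabla L_{t,j}(\theta_t^{(j)})-\nabla L_{t,j}(y^j)\big]+\eta\,r^\alpha_{t,j}(y^j),\\
\theta_\TA^{(k)}-y^k&=-\alpha\eta\sum_{t\in T}\sum_{j<k}\big[\nabla L_{t,j}(\theta_t^{(j)})-\nabla L_{t,j}(y^j)\big].
\end{align*}
The first identity and \eqref{eq:pascal} give $\avg\|\Delta_t^j\|\le\eta\zeta_\alpha j(1+\eta\rho)^j$. Each bracket in the second has norm at most $H\|\Delta_t^j\|$, and summing proves (i). In the setting of Remark~\ref{rem}, the first identity gives $\Delta_t^j=j\eta\,r^\alpha_{t,0}(\base)+O(\eta^2)$. Substituting this into the second proves the remark.

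\paragraph{Several merges.}
Let $U_i^j=\avg\|x_t^j-y^j\|$ in pass $i$, where in pass $0$ the $x_t^j$ are the uncorrected iterates with step $h$. Let $V_i^j=\|m_i^j-y^j\|$. For every $t$,
\[
y^{j+1}=y^j-h\big[\nabla L_{t,j}(y^j)+r_{t,j}(y^j)\big].
\]
Subtracting this from the finetuning update gives
\[
U_0^{j+1}\le\sigma U_0^j+h\zeta,\qquad U_i^{j+1}\le\sigma U_i^j+h\delta V_{i-1}^j\quad(i\ge1).
\]
Since $\avg r_{t,j}=0$, every pass satisfies $m_i^{j+1}=m_i^j-h\avg\nabla L_{t,j}(x_t^j)$. Hence
\[
V_i^{j+1}\le V_i^j+hHU_i^j .
\]
By \eqref{eq:pascal}, $U_0^j\le h\zeta j\sigma^j$. As $V_0^j\le U_0^j$, this also proves $D_0\le\zeta hk$. Applying \eqref{eq:pascal} to $V_0,U_1,V_1,\dots$ in turn yields
\[
V_n^j\le\binom{j}{2n+2}h^{2n+2}H^{n+1}\delta^n\zeta\,\sigma^j .
\]
This is (ii) for $R=2n+1$. For $R=2n+2$ the error is at most $hH\sum_{j<k}V_n^j$, and $\sum_{j<k}\binom{j}{2n+2}=\binom{k}{2n+3}$. \qed

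\subsection{Proofs of Proposition~\ref{prop} and Theorem~\ref{thm:main}(iii)}\label{app:momentum}

\begin{proof}[Proof of Proposition~\ref{prop}]
Fix $i$ and $j$, drop the index $j$, and write $a=a_i$, $b=b_i$. Define
\[
B^{[t]}(\theta)=L_t(\theta)-L_t(y)-\langle\nabla L_t(y),\theta-y\rangle+\tfrac\rho2\|\theta-y\|^2 .
\]
These functions are convex and nonnegative, vanish at $y$, and average to $B$. The difference $W_t=B-B^{[t]}$ has gradient $r_t(\cdot)-r_t(y)$, which is $\delta$-Lipschitz, and $\avg W_t=0$. Put
\[
q_t(\theta)=B^{[t]}(\theta)+W_t(w)+\langle\nabla W_t(w),\theta-w\rangle+\tfrac\delta2\|\theta-w\|^2 .
\]
The last three terms bound $W_t(\theta)$ from above. Therefore
\begin{equation}\label{eq:q}
q_t\ge B\ge0,\qquad \avg q_t=B+\tfrac\delta2\|\cdot-w\|^2 .
\end{equation}
Each $q_t$ is $\delta$-strongly convex, and its gradient is $M$-Lipschitz with $M=H+\rho+\delta$. From $0\le q_t(\theta-\nabla q_t(\theta)/M)\le q_t(\theta)-\|\nabla q_t(\theta)\|^2/(2M)$ and $M\tilde h\le\frac12$ we get
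\begin{equation}\label{eq:self}
\tilde h\|\nabla q_t\|^2\le q_t .
\end{equation}

Let $\Delta_t=x_t-y$, and let $\Delta_t^+$ be the same error at step $j+1$. We have
\[
\nabla q_t(v_t)=\nabla L_t(v_t)+r_t(w)+\delta(v_t-w)+\rho(v_t-y)-\nabla F(y).
\]
Subtracting the joint update from \eqref{eq:update} thus gives $\Delta_t^+=\sigma\Delta_t-h\nabla q_t(v_t)$. By \eqref{eq:self},
\begin{equation}\label{eq:square}
\sigma^{-2}\|\Delta_t^+\|^2\le\|\Delta_t\|^2-2\tilde h\langle\nabla q_t(v_t),\Delta_t\rangle+\tilde h\,q_t(v_t).
\end{equation}
Set $\tilde y=(1-a)z_{i-1}+ay$. This point does not depend on $t$, and $v_t-\tilde y=a\Delta_t$. Strong convexity gives
\[
a\langle\nabla q_t(v_t),\Delta_t\rangle\ge q_t(v_t)-q_t(\tilde y)+\tfrac{\delta a^2}{2}\|\Delta_t\|^2 .
\]
Inserting this into \eqref{eq:square},
\[
\frac{\sigma^{-2}\|\Delta_t^+\|^2-\|\Delta_t\|^2}{\tilde h}+\frac\delta b\|\Delta_t\|^2+(2b-1)q_t(v_t)\le2b\,q_t(\tilde y).
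\]
Now average over $t$. Since $\avg v_t=z_i$ and $\tilde y-w=a(y-m_{i-1})$, convexity of $B$ and \eqref{eq:q} give
\[
\avg q_t(v_t)\ge B(z_i),\qquad
\avg q_t(\tilde y)\le(1-a)B(z_{i-1})+\tfrac{\delta a^2}{2}\|m_{i-1}-y\|^2 .
\]
Multiply by $\sigma^{-2j}$. The claim follows because $\sigma^{-2j}\|m_{i-1}^j-y^j\|^2\le X_{i-1}^j$, by definition for $i=1$ and by Jensen's inequality for $i\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Set
\[
\mu=\frac{4s}{n},\qquad \bar b=1+\frac\mu2,\qquad \kappa=\bar b\mu,\qquad Q=1+\frac1\mu,\qquad \lambda=\frac{\tilde h\delta}{\kappa},
\]
so that $b_i=\min\{(i+3)/4,\bar b\}$. Since $\log Q\ge1/(1+\mu)$,
\begin{equation}\label{eq:discount}
(1+\lambda)^k\le e^{s/\kappa}=\exp\Big(\frac{n}{2(2+\mu)}\Big)\le Q^{n/2}.
\end{equation}

\emph{Summing over steps.} Define
\[
\cX_i=\lambda\sum_{j<k}(1+\lambda)^{-j-1}X_i^j,\qquad \cZ_i=\tilde h\sum_{j<k}(1+\lambda)^{-j-1}Z_i^j .
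\]
As $X_i^0=0$, summation by parts gives
\[
\sum_{j<k}(1+\lambda)^{-j-1}(X_i^{j+1}-X_i^j)=(1+\lambda)^{-k}X_i^k+\cX_i .
\]
Multiply Proposition~\ref{prop} by $b_i\tilde h(1+\lambda)^{-j-1}$ and sum over $j<k$. The result is
\begin{equation}\label{eq:lyap}
b_i(1+\lambda)^{-k}X_i^k+\Phi_i\le\Psi_i,
\end{equation}
where
\[
\Phi_i=(\kappa+b_i)\cX_i+b_i(2b_i-1)\cZ_i,\qquad
\Psi_i=\kappa\cX_{i-1}+2b_i(b_i-1)\cZ_{i-1}.
\]

\emph{Comparing passes.} Since $b_1=1$, we have $\Psi_1=\kappa\cX_0$. Since $1\le b_{i+1}\le b_i+\frac14$,
\[
2b_{i+1}(b_{i+1}-1)\le2\big(b_i+\tfrac14\big)\big(b_i-\tfrac34\big)\le b_i(2b_i-1).
\]
So $\Psi_{i+1}\le\Phi_i\le\Psi_i$ for every $i$. If $i\ge2\mu+1$, then $b_i=b_{i+1}=\bar b$. In that case
\[
\Psi_{i+1}=\kappa(\cX_i+\cZ_i),\qquad \Phi_i=Q\kappa(\cX_i+\cZ_i),
\]
and hence $\Psi_{i+1}\le\Psi_i/Q$. At least $n-2-2\mu$ indices in $\{1,\dots,n-1\}$ are of this kind. Using $Q^\mu\le e$,
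\begin{equation}\label{eq:psin}
\Psi_n\le e^2Q^{2-n}\kappa\,\cX_0 .
\end{equation}

\emph{Conclusion.} We have $\cX_0\le D_0^2$ and $\kappa\le(1+\mu)^2$. By \eqref{eq:discount}, \eqref{eq:lyap} and \eqref{eq:psin},
\[
X_n^k\le e^2(1+\mu)^2Q^{2-n/2}D_0^2 .
\]
We also have $\kappa\cX_n\le\Psi_n$, $\cX_0\le\lambda kD_0^2$ and $\cX_n\ge\lambda(1+\lambda)^{-k}\sum_{j<k}X_n^j$. Therefore
\[
\frac1k\sum_{j<k}X_n^j\le e^2Q^{2-n/2}D_0^2 .
\]
Finally, $\|m_n^j-y^j\|^2\le\sigma^{2k}X_n^j$, and $2-n/2\le-n/4$ for $n\ge8$. Taking square roots proves both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The conditions on the parameters imply $h\delta\le\frac14$ and $\sigma\le\frac54$. Define
\[
P(x)=h\sum_{j<k}(\sigma-hx)^j,\qquad
\cE=\min_{\deg P_*\le R-1}\ \max_{0\le x\le\delta/3}|P(x)-P_*(x)| .
\]
Since $\deg P=k-1\ge R$, we have $\cE>0$. The theorem follows from the next two lemmas.

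\begin{lemma}\label{lem:hide}
For every $R$-merge protocol, there is an instance in $\mathcal C$ with $C^\infty$ losses on which $\|\widehat\theta-y^k\|\ge G\cE/3$ with probability at least $\frac34$.
\end{lemma}

\begin{proof}
\emph{The chain.} Let $P_*$ attain $\cE$. By Chebyshev's alternation theorem, $P-P_*$ takes the values $\pm\cE$ with alternating signs at some points $x_0<\dots<x_R$ of $[0,\delta/3]$. Let $\nu$ be the probability measure on these points with masses proportional to $1/\prod_{l'\ne l}|x_l-x_{l'}|$.

For any $f$, the integral $\int(P-P_*)f\,d\nu$ is a multiple of the $R$-th divided difference of $f$ at these points. It therefore vanishes when $\deg f\le R-1$. Let $\pi_0=1,\pi_1,\dots,\pi_R$ be the orthonormal polynomials of $\nu$. Then $P-P_*=\pm\cE\pi_R$ in $L^2(\nu)$.

Let $J$ be the matrix of multiplication by $x$ in this basis, with coordinates numbered $1,\dots,R+1$. It is symmetric and tridiagonal, $0\preceq J\preceq\frac\delta3I$, and
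\begin{equation}\label{eq:corner}
|\langle e_{R+1},P(J)e_1\rangle|=\cE .
\end{equation}
Cholesky elimination writes $J=\sum_{l=1}^{R+1}g_lg_l^\top$ with $g_l\in\operatorname{span}(e_l,e_{l+1})$, where $e_{R+2}=0$.

\emph{The instance.} Take $\base=0$. Let $U=(u_1,\dots,u_{R+1})$ be a uniformly random orthonormal frame in $\mathbb R^d$. For $\gamma>0$, choose an even $C^\infty$ function $\phi$ that vanishes on $[-\gamma,\gamma]$, with $0\le\phi''\le1$ everywhere and $\phi''=1$ outside $[-2\gamma,2\gamma]$. Then $|\phi'(x)-x|\le2\gamma$ for all $x$.

Split the tasks into groups $T_0$ and $T_1$, of sizes $\lceil|T|/2\rceil$ and $\lfloor|T|/2\rfloor$. For $t\in T_\iota$ set
\[
\overline L_t(\theta)=-\frac\rho2\|\theta\|^2-\mathbf 1_{\{\iota=0\}}\,G\langle u_1,\theta\rangle
+\frac{|T|}{|T_\iota|}\sum_{l\equiv\iota\ (\mathrm{mod}\ 2)}\phi\big(\langle Ug_l,\theta\rangle\big).
\]
Since $|T|/|T_\iota|\le3$, the Hessian of the last term lies between $0$ and $\delta I$, and so does its average over tasks. Their difference has norm at most $\delta$, and $-\rho I\preceq\nabla^2\overline L_t\preceq\delta I$. Also $\|\nabla\overline L_t(0)\|\le G$. So the instance belongs to $\mathcal C$.

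If $\phi(x)$ were replaced by $x^2/2$, joint training would end at
\[
y_*=G'UP(J)e_1,\qquad G'=G|T_0|/|T|\ge G/2 .
\]
This replacement changes the joint gradient by at most $2\gamma\sum_l\|g_l\|$ at every point. Hence $\|y^k-y_*\|\le2\gamma hk\sigma^k\sum_l\|g_l\|$. Fix $\gamma$, independently of $d$ and $U$, so that this is at most $G\cE/12$.

\emph{One direction per merge.} Consider the \emph{truncated run}, in which the queries of round $r$ are answered after deleting all terms with $l\ge r$. We claim that the information pooled at merge $r$ is a function of the random seed and $u_1,\dots,u_r$. This holds for $r=0$, before any query. Suppose it holds for $r-1$, and consider a task in $T_\iota$ during round $r$.
\begin{itemize}
\item If $\iota\equiv r-1$, its truncated loss, and hence its queries and answers, depend only on the seed and $u_1,\dots,u_r$. Its deleted terms have $l\ge r+1$.
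\item If $\iota\equiv r$, it retains only terms with $l\le r-2$, and it has the linear term only if $r\ge2$. Its queries and answers depend only on the seed and $u_1,\dots,u_{r-1}$. Its deleted terms have $l\ge r$.
\end{itemize}
This proves the claim.

In either case, condition on the seed and the listed columns. Each query $\theta$ of the task is then fixed. Each of its deleted vectors $Ug_l$ is uniform on a sphere of radius $\|g_l\|$ in a subspace of dimension at least $d-R$. By Chebyshev's inequality,
\[
\Pr\big(|\langle Ug_l,\theta\rangle|\ge\gamma\big)\le\frac{N^2\|g_l\|^2}{\gamma^2(d-R)} .
\]
By a union bound, with probability tending to $1$ as $d\to\infty$, every deleted term vanishes in a neighborhood of every query for which it was deleted. On this event all truncated answers are correct. By induction over the queries, the true run then coincides with the truncated run.

\emph{The output.} By \eqref{eq:corner}, $y_*=y'+Au_{R+1}$, where $|A|\ge G\cE/2$ and $y'$ depends only on $u_1,\dots,u_R$. In the truncated run, $\widehat\theta-y'$ is determined by the seed and these columns. Given them, $u_{R+1}$ is a uniform unit vector in dimension $d-R$. So the distance from $Au_{R+1}$ to $\operatorname{span}(\widehat\theta-y')$ tends to $|A|$ in probability.

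For large $d$, the true run therefore has $\|\widehat\theta-y_*\|\ge5G\cE/12$ with probability at least $\frac34$ over $U$ and the seed. Some fixed $U$ achieves this probability over the seed alone. The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:approx}
We have $\cE\ge e^{-s}\binom{k}{R+1}h^{R+1}(\delta/12)^R$. If $R\le k/3$, then also $\cE\ge c'hk\,\sigma^{k/3}e^{-C\psi(R)}$, for absolute constants $c'\in(0,1)$ and $C\ge1$.
\end{lemma}

\begin{proof}
Put $p=h\delta/(6\sigma)$, so that $h\delta/9\le p\le\frac1{24}$. Let $S_j$ be a sum of $j$ independent steps, each equal to $\pm1$ with probability $p/2$ apiece and to $0$ otherwise. Substituting $x=\frac\delta6(1-\cos\omega)$ turns $\sigma-hx$ into $\sigma(1-p+p\cos\omega)$. Thus $P$ becomes a trigonometric polynomial $f(\omega)$ with Fourier coefficients
\[
\hat f(l)=h\sum_{j<k}\sigma^j\Pr(S_j=l)\ge0 .
\]
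It lies within $\cE$ of a trigonometric polynomial of degree at most $R-1$, so $\hat f(R)\le\cE$. Since $(1-p)^k\ge e^{-2pk}\ge e^{-s}$,
\begin{equation}\label{eq:point}
\Pr(S_j=R)\ge\binom jR\Big(\frac p2\Big)^Re^{-s}.
\end{equation}
Multiply by $h\sigma^j$ and sum over $R\le j<k$. Using $\sigma^j\ge\sigma^R$ and $\sigma p/2=h\delta/12$ gives the first claim.

For the second, let $\mathcal F_n$ be the Fej\'er operator. It multiplies the $l$-th coefficient by $(1-|l|/n)_+$ and does not increase the supremum norm. The de la Vall\'ee Poussin operator $\mathcal V=2\mathcal F_{2R}-\mathcal F_R$ thus has norm at most $3$. Its multipliers lie in $[0,1]$, equal $1$ for $|l|\le R$, and vanish for $|l|\ge2R$. Hence
\[
2\sum_{l\ge2R}\hat f(l)\le(f-\mathcal Vf)(0)\le4\cE .
\]
Together with $\hat f(R)\le\cE$, this gives
\begin{equation}\label{eq:tail}
3\cE\ge h\sum_{j<k}\sigma^j\big[\Pr(S_j=R)+\Pr(S_j\ge2R)\big].
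\end{equation}
As $k\ge3$, at least $k/2$ indices satisfy $k/3\le j<k$. It suffices to bound the bracket below by $e^{-72-C\psi(R)}$ for each of them. Fix such a $j$ and put $v=jp\in[s/27,s/6]$.

\emph{Case $v<40R$.} Here $s<1080R$, so $\psi(R)\ge R\log(1+1/1080)$. Since $j\ge R$, \eqref{eq:point} gives
\[
\Pr(S_j=R)\ge\Big(\frac{v}{2R}\Big)^Re^{-s}\ge\Big(\frac sR\Big)^R\big(54e^{1080}\big)^{-R}\ge e^{-C\psi(R)}
\]
for an absolute constant $C$.

\emph{Case $v\ge40R$.} Let $\mathcal M(\xi)=\mathbb E\,e^{\xi S_j}=(1+p(\cosh\xi-1))^j$. For $0\le\xi\le2$ we have $\xi^2/2\le\cosh\xi-1\le\xi^2$, and so
\[
e^{v\xi^2/4}\le\mathcal M(\xi)\le e^{v\xi^2}.
\]
Take $\xi=16R/v+3/\sqrt v\le1$. Then $v\xi^2/8\ge\max\{2R\xi,\log2\}$, so $\mathcal M(\xi)\ge2e^{2R\xi}$. By Cauchy--Schwarz,
\[
\mathcal M(\xi)\le e^{2R\xi}+\sqrt{\mathcal M(2\xi)\Pr(S_j\ge2R)} .
\]
It follows that
\[
\Pr(S_j\ge2R)\ge1/\mathcal M(2\xi)\ge e^{-4v\xi^2}\ge e^{-72-2048R^2/v}.
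\]
In this case $R\le s$, so $\psi(R)\ge R^2/(2s)$ and $R^2/v\le54\psi(R)$. Inserting both cases into \eqref{eq:tail} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}
Let $\varepsilon_0=\min\{c^2,e^{-4}\}$, $\omega=\sqrt{\Lambda/s}$ and $R_0=\Lambda/\log(1+\omega)$. From $\omega/(1+\omega)\le\log(1+\omega)\le\omega$ we get $\omega\le R_0/s\le\omega(1+\omega)$. Hence
\begin{equation}\label{eq:r0}
\Lambda\le\psi(R_0)\le2\Lambda .
\end{equation}

\paragraph{Lower bound.}
Suppose a protocol with $R\le k/3$ merges reaches accuracy $\varepsilon$. Since $\frac12+\frac34>1$, \eqref{eq:low2} forces $c\,\sigma^{k/3}e^{-C\psi(R)}\le\varepsilon$. Using $\varepsilon\le c^2$, $\log\sigma\ge\frac45h\rho$ and \eqref{eq:r0},
\[
C\psi(R)\ge\tfrac12\log\tfrac1\varepsilon+\tfrac4{15}\rho hk\ge\tfrac14\Lambda\ge\tfrac18\psi(R_0).
\]
So $\psi(8CR)\ge\psi(R_0)$, that is, $R\ge R_0/(8C)$. Therefore $R^\star\ge\max\{1,\min\{k/3,R_0/(8C)\}\}$, which is the claimed lower bound.

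\paragraph{Upper bound.}
Pooling one gradient per merge reproduces joint training exactly, so $R^\star\le k$. It remains to show that $R^\star=O(1+R_0)$.

On $\mathcal C$ we have $\|\nabla\overline L_t(\theta)\|\le G+H\|\theta-\base\|$. The queries of our schemes are thus bounded independently of the dimension, as a protocol requires. With full batches, joint training iterates a single $\sigma$-Lipschitz map, so
\begin{equation}\label{eq:speed}
\|y^{j+1}-y^j\|\le hG\sigma^j .
\end{equation}
The same holds for each task in pass $0$. Hence $D_0\le2Ghk$.

Put $K=e^\Lambda\ge e^4$, so that $\sigma^k\le\varepsilon K$. Run the momentum schedule with $n=\max\{8,\lceil24R_0\rceil\}$. By \eqref{eq:r0},
\[
n\log\Big(1+\frac n{4s}\Big)=4\psi(n/4)\ge24\psi(R_0)\ge24\Lambda .
\]
The root-mean-square bound of Theorem~\ref{thm:main}(iii) is therefore at most $2eK^{-2}\varepsilon Ghk$.

If $k\le2K$, output $m_n^k$. Here $s\le k/4$ gives $1+4s/n\le K$, so the error is at most $2eK^{-1}\varepsilon Ghk\le\varepsilon Ghk$.

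If $k>2K$, let $\ell=\lfloor k/(2K)\rfloor\ge k/(4K)$, and output the average of $m_n^j$ over $k-\ell\le j<k$. By Cauchy--Schwarz and \eqref{eq:speed}, its distance from $y^k$ is at most
\[
\sqrt{k/\ell}\cdot2eK^{-2}\varepsilon Ghk+\ell hG\sigma^k\le\big(4eK^{-3/2}+\tfrac12\big)\varepsilon Ghk\le\varepsilon Ghk .
\]
In both cases the number of merges is $2n+1\le48R_0+17$. \qed

\end{document}
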